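# Moving the poles of odd and generalized positive functions off the imaginary axis by skew-Hermitian output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew-Hermitian static output feedback preserves the class of odd rational matrix functions. We determine how many poles it can always move off the imaginary axis. Suppose that an odd function vanishing at infinity has McMillan degree $n$, signature $\sigma$, and a minimal realization with output matrix of rank $\beta$. Then some complex skew-Hermitian gain leaves at most $\max\{|\sigma|,n-2\beta\}$ poles on the axis, and some odd dynamic compensator of at most this degree leaves none. Both bounds are optimal for all admissible $n,\sigma,\beta$. They are consequences of a sharp count of right half-plane poles, which we prove for every matrix function, rational or not, whose Pick kernel has finitely many negative squares. We also show that it is NP-hard to decide whether a skew-Hermitian gain can remove all imaginary poles of an odd rational function.

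## 1. Introduction

Alpay and Lewkowicz [4] studied two classes of rational functions, the even generalized positive and the odd ones, together with static output feedback gains which preserve each class. For the first class they gave a rank test for the existence of such a gain that clears the imaginary axis of poles [4, Proposition 1.2]. We ask what can be achieved in the second class.

Let $\mathbb C_+$ be the open right half-plane, and let $\Psi$ be a $p\times p$-valued function meromorphic in $\mathbb C_+$. Its Pick kernel is
$$\mathsf P(s,w)=\frac{\Psi(s)+\Psi(w)^*}{s+\bar w}.$$
Denote by $\kappa_-$ and $\kappa_+$ its numbers of negative and positive squares. These are the suprema of the numbers of negative and of positive eigenvalues of the matrices $\big(u_l^*\mathsf P(s_k,s_l)u_k\big)_{k,l}$, over all finite families of points $s_k$ and vectors $u_k$. We call $\Psi$ *generalized positive*, and write $\Psi\in\mathcal{GP}$, if $\kappa_-<\infty$. For rational functions this means that $\Psi+\Psi^*\ge0$ on $i\mathbb R$, see [4, Section 2]. The *port rank* of $\Psi$ is
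$$\beta=p-\dim\{u\in\mathbb C^p:\ \mathsf P(s,w)u=0\text{ for all }s,w\}.$$

A rational function is *odd* if it is skew-Hermitian on $i\mathbb R$. If an odd function has a minimal realization $C(sI-A)^{-1}B$ of degree $n$, then $n=\kappa_++\kappa_-$ and $\beta=\operatorname{rank}C$. We call $\sigma=\kappa_+-\kappa_-$ its *signature*.

A constant gain $K$ with $\det(I-\Psi K)\not\equiv0$ gives the closed loop
$$\Psi_K=(I-\Psi K)^{-1}\Psi .$$
Let $\mu(\Psi)$ be the largest number of poles of $\Psi_K$ in $\mathbb C_+$, as $K$ runs over such skew-Hermitian gains. Poles are counted with their McMillan multiplicities. Gains are complex, even if $\Psi$ is real. The main result is the following.

**Theorem 1.1.** *Let $\Psi\in\mathcal{GP}$, not necessarily rational.*

**A.** *One has*
$$\min\{\beta,\kappa_+,\kappa_-\}\le\mu(\Psi)\le\min\{\kappa_+,\kappa_-\}.$$

**B.** *If $\mu(\Psi)<\kappa_-$, then $\Psi$ continues analytically across some segment of $i\mathbb R$ and is skew-Hermitian on it.*

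**C.** *For all $\kappa_-<\infty$, $\kappa_+\le\infty$ and finite $\beta$ with $1\le\beta\le\kappa_++\kappa_-$, the lower bound in **A** is attained by some function with these invariants.*

In particular, $\mu(\Psi)=\min\{\kappa_+,\kappa_-\}$ whenever $\beta\ge\min\{\kappa_+,\kappa_-\}$. No genericity is assumed. The poles of an odd function are symmetric with respect to $i\mathbb R$, and this leads to the answer to our question.

**Theorem 1.2.** *Let $\Psi\not\equiv0$ be an odd rational function vanishing at infinity, of degree $n$, signature $\sigma$ and port rank $\beta$. Put*
$$q=\max\{|\sigma|,\ n-2\beta\}.$$

**A.** *For some skew-Hermitian $K$, the function $\Psi_K$ has at most $q$ poles on $i\mathbb R$.*

**B.** *There is a proper odd compensator of degree at most $q$ for which the closed loop state matrix has no eigenvalue on $i\mathbb R$.*

**C.** *For each such triple $(n,\sigma,\beta)$ there is a nonempty open set of $\beta\times\beta$ odd systems with these invariants, for which $q$ can be lowered neither in **A** nor in **B**.*

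Thus for $n\le2\beta$, a static gain can clear the axis if and only if $\sigma=0$. The next statement shows that odd functions are the only ones for which clearing the axis presents a difficulty. It also shows that, unless $\mathrm P=\mathrm{NP}$, they admit no efficient test like the one in [4].

**Proposition 1.3.** **A.** *Let $\Psi$ be a square rational function vanishing at infinity. If $\Psi$ is not odd, then $\Psi_K$ is analytic on $i\mathbb R$ for an open dense set of skew-Hermitian $K$.*

**B.** *Let $\Psi$ be odd, vanishing at infinity, with $\sigma=0$, and given by a minimal realization over $\mathbb Q(i)$. It is NP-hard to decide whether $\Psi_K$ is analytic on $i\mathbb R$ for some skew-Hermitian $K$.*

The upper bound in Theorem 1.1 **A** is classical [12], and for $\beta=1$ the lower bound is elementary. The closest earlier work known to us is that of de Snoo, Winkler and Wojtylak [18], on scalar functions with one negative square. They follow the generalized zero of nonpositive type as the real parameter varies, and characterize the functions for which it never leaves the axis. Part **B** is a matrix counterpart, for arbitrary $\kappa_-$, of [18, Theorem 3.6]. The main new point here is that one gain moves $\min\{\beta,\kappa_+,\kappa_-\}$ poles into $\mathbb C_+$ simultaneously.

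Section 2 collects background, and Section 3 contains three lemmas on gains. Theorem 1.1 **A** is proved for odd rational functions in Section 4 and in general, together with part **B**, in Section 5. Section 6 treats sharpness and Theorem 1.2. Proposition 1.3 is proved in Section 7.

## 2. Background and perspective

The removal of imaginary eigenvalues of Hamiltonian matrices is studied in [2]. There the perturbation is any Hamiltonian matrix, whereas here it must act through prescribed ports. Generic structured perturbations of low rank are analyzed in [16] and [8], with emphasis on Jordan structure and sign characteristic. Helmke, Rosenthal and Wang [11] obtained pole assignment for generic symmetric and Hamiltonian systems by complex *symmetric* gains. That problem involves no complex conjugation, and hence no signature. NP-hardness of stabilization by unstructured gains was recently proved in [13], [1] and [7].

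It is convenient to work in the upper half-plane $\Pi$, with
$$F(z)=-i\Psi(-iz),\qquad \mathsf P_F(z,w)=\frac{F(w)^*-F(z)}{z-\bar w}.$$
This preserves $\kappa_\pm$ and $\beta$. Skew-Hermitian gains become Hermitian. Odd functions become *Hermitian rational functions*, that is, rational functions which are Hermitian on $\mathbb R$.

If $F$ has finitely many poles in $\Pi$, write $F=ND^{-1}$ with $N,D$ analytic and right coprime. For rational $F$ take $N,D$ to be coprime polynomials. Then $F_K=N(D-KN)^{-1}$ is again a coprime factorization, so the poles of $F_K$ are the zeros of
$$d(z,K)=\det\big(D(z)-KN(z)\big).$$
Direct computation gives
$$F_{K'}-F_K=F_K(K'-K)F_{K'},\tag{2.1}$$
$$d(z,K+t\,vw^*)=d(z,K)\big(1-t\,w^*F_K(z)v\big).\tag{2.2}$$
Put $R=(I-KF)^{-1}$. For Hermitian $K$ one has $\mathsf P_{F_K}(z,w)=R(w)^*\mathsf P_F(z,w)R(z)$, so $F_K$ and $F$ have the same $\kappa_\pm$.

We use three known results. Write $\operatorname{Im}K=(K-K^*)/2i$.

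**Theorem 2.1** (Kreĭn–Langer [12]; see also [3, Section 4.2]). *If $\kappa_-<\infty$, then $F$ has at most $\kappa_-$ poles in $\Pi$. If moreover $\operatorname{Im}K<0$, then $d(\cdot,K)$ has exactly $\kappa_-$ zeros in $\Pi$.*

The second assertion is usually stated for generalized Schur functions, whose number of poles equals their number of negative squares. To pass to that form, write $\operatorname{Im}K=-T^2$ with $T>0$. The Cayley transform $S=I-2iTF_KT$ satisfies
$$\frac{I-S(w)^*S(z)}{-i(z-\bar w)}=2\,TR(w)^*\mathsf P_F(z,w)R(z)T .$$
Here $F_K$ is well defined. Indeed, a nonzero analytic solution of $u=Ky$, $y=Fu$ would give $u(w)^*\mathsf P_F(z,w)u(z)=-2i\,y(w)^*T^2y(z)/(z-\bar w)$, a kernel with infinitely many negative squares.

The first assertion, applied to $F_K$ and (if $\kappa_+<\infty$) to $-F_K$, gives the upper bound in Theorem 1.1 **A**.

**Theorem 2.2** (general position; [6, Chapter III, §1] and [10, Proposition 18.10]). *Let $X$ be an irreducible complex projective variety of positive dimension and of codimension $c\ge1$, not contained in a hyperplane. A generic linear subspace of projective dimension $c$ meets $X$ in finitely many points, any $c+1$ or fewer of which are linearly independent.*

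**Theorem 2.3** (reflection form of the edge-of-the-wedge theorem [17]). *Let $\mathcal B\subset\mathbb C^{p\times p}$ be an open ball with Hermitian center $K_0$. Let $h$ be analytic on $\{K\in\mathcal B:\operatorname{Im}K<0\}$, and let $\operatorname{Im}h$ tend to zero at every Hermitian point of $\mathcal B$. Then $h$ continues analytically to a neighborhood of $K_0$.*

A Hermitian rational function vanishing at infinity has a minimal realization
$$F(z)=C(zH-G)^{-1}C^*,\qquad H=H^*\text{ nonsingular},\quad G=G^*,\tag{2.3}$$
see [5] or [4, Theorem 1.1 **B**]. Feedback replaces $G$ by $G+C^*KC$. One has
$$\mathsf P_F(z,w)=X(w)^*HX(z),\qquad X(z)=(zH-G)^{-1}C^*.\tag{2.4}$$
Hence $H$ has inertia $(\kappa_+,\kappa_-)$, and $\beta=\operatorname{rank}C$.

Suppose that $K$ is Hermitian and that all poles of $F_K$ are simple, meaning of McMillan multiplicity one. The residue at a real pole is then $\pm cc^*$, where the sign is that of $H$ on the eigenvector. The eigenvectors of a conjugate pair of poles span a plane on which $H$ has inertia $(1,1)$. So if there are $j$ poles in $\Pi$ and $r_\pm$ real poles of each sign, then
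$$\kappa_\pm=j+r_\pm .\tag{2.5}$$

Call a Hermitian gain *maximal* if $F_K$ has $\mu(F)$ poles in $\Pi$. By Hurwitz's theorem, the maximal gains form an open set of Hermitian matrices.

**Observation 2.4.** *The numbers $\mu,\kappa_\pm,\beta$ are unchanged if one adds a Hermitian constant to $F$, or composes $F$ with an automorphism of $\Pi$. In proving Theorem 1.1 **A** one may assume that $\beta=p$. This property is inherited by $F_K$ for Hermitian $K$.*

**Proof.** In the first statement only the invariance of $\mu$ under $F\mapsto F+T$ needs comment. By openness, we may restrict to gains with $I-KT$ invertible. The determinant attached to $F+T$ and $K$ is then $\det(I-KT)\,d(z,K')$, where $K'=(I-KT)^{-1}K$ is Hermitian.

Next, $\mathsf P_Fu\equiv0$ means that $F(z)u=F(z)^*u=y$ for a constant vector $y$. On the space of such $u$, the map $u\mapsto y$ is symmetric, so it extends to a Hermitian matrix $T$. In a suitable orthonormal basis $F-T=F_1\oplus0$, where $F_1$ has size and port rank $\beta$. Only the corresponding block of the gain affects the poles.

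Finally, let $\beta=p$ and $F_Ku\equiv F_K^*u\equiv y$. Then $F(u+Ky)\equiv F^*(u+Ky)\equiv y$. Hence $u+Ky=0$, so $y=0$ and $u=0$. ∎

## 3. Generic gains and maximal gains

A property is *generic* if it holds outside the zero set of a nonzero analytic function of $K\in\mathbb C^{p\times p}$. Such a function cannot vanish on a nonempty open set of Hermitian matrices. In particular, generic maximal gains exist. For rational functions the first lemma goes back to Davison and Wang [9].

**Lemma 3.1.** *Let $F=ND^{-1}$ be a coprime factorization near the closure of a disc $\mathcal D$, and let $d(\cdot,K_0)$ have no zero on $\partial\mathcal D$. For generic $K$ near $K_0$, the poles of $F_K$ in $\mathcal D$ are simple.*

**Proof.** In a small ball about $K_0$, choose $K$ for which $d(\cdot,K)$ has the largest number of distinct zeros in $\mathcal D$. Suppose that $\lambda$ is a multiple zero. Choose $v,w$ so that $g=w^*F_Kv$ has a pole at $\lambda$. For small $t\ne0$ the equation $g=1/t$ has a simple solution near $\lambda$. By (2.2) it is a simple zero of $d(\cdot,K+tvw^*)$. Thus $\lambda$ splits, contrary to the choice of $K$. The discriminant of the zeros in $\mathcal D$ is therefore not identically zero. ∎

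The residue at a simple pole $\lambda$ has rank one. A vector spanning its range is called a *direction* of the pole. Locally the pole, and a suitably normalized direction, are analytic in $K$. By (2.2), the derivative of $\lambda$ along a matrix $Z$ is
$$\lambda'(K)Z=\operatorname{trace}\big(Z\operatorname{Res}_\lambda F_K\big).\tag{3.1}$$
In particular $\lambda'(K)\ne0$.

**Lemma 3.2.** *Let $K$ be a maximal gain for which the poles of $F_K$ in $\Pi$ are simple, and let $u$ be orthogonal to their directions. Then $g=u^*F_Ku$ is analytic in $\Pi$. Either $g$ is a real constant, or $\operatorname{Im}g$ has no zero in $\Pi$.*

**Proof.** The row $u^*$ annihilates all the residues, so $g$ is analytic. If $g$ is not constant and takes a real value, then, being an open map, it takes a nonzero real value $1/t$. By (2.2), the Hermitian gain $K+tuu^*$ gives more poles in $\Pi$ than $K$ does. This contradicts maximality. ∎

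To use this lemma we must know which other poles remain visible in $g$. For this we apply Theorem 2.2 to the variety swept out by the Hermann–Martin curve [15] of $F$.

**Lemma 3.3.** *Let $F$ be as in (2.3), with $\beta=p\ge2$, and let $z\mapsto F(z)$ be generically one-to-one. For generic $K$, the poles of $F_K$ are simple and any $p$ or fewer of their directions are linearly independent.*

**Proof.** For $z$ not a pole of $F$ and $[u]\in\mathbb P^{p-1}$, put
$$\phi(z,[u])=[u:F(z)u]\in\mathbb P^{2p-1}.$$
The closure $X$ of the image is irreducible. If $a^*+b^*F(z)\equiv0$, then $a=0$ by letting $z\to\infty$, and $b=0$ because $\beta=p$. So $X$ lies in no hyperplane.

We claim that $\phi$ is generically one-to-one. Otherwise, for generic $z$, the subspaces $\ker(F(w)-F(z))$ with $w\ne z$ cover a dense subset of $\mathbb C^p$. By hypothesis all of them are proper. They form a one-parameter algebraic family, so its generic member has dimension $p-1$. By continuity,
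$$\operatorname{rank}\big(F(w)-F(z)\big)\le1\quad\text{for all }z,w.$$
Letting $w\to\infty$ gives $\operatorname{rank}F(z)\le1$. Two matrices of rank one whose difference has rank at most one share their range or their kernel. By analyticity, either all values of $F$ have range in one line, or all of them vanish on one hyperplane. Both alternatives contradict $\beta=p\ge2$.

Hence $\dim X=p$, and the points with more than one preimage lie in a subvariety of dimension at most $p-1$. For generic $K$ the $(p-1)$-plane $\{[Ky:y]\}$ misses this subvariety and satisfies the conclusion of Theorem 2.2. By Lemma 3.1 and (3.1), we may also assume that the poles $\lambda_l$ of $F_K$ are simple and are not poles of $F$.

Taking residues in $F_K=F+FKF_K$ shows that the directions satisfy $c_l=F(\lambda_l)Kc_l$. Thus
$$[Kc_l:c_l]=\phi(\lambda_l,[Kc_l])$$
are distinct points of the intersection of $X$ with the plane. Any $p$ or fewer of them are independent, and hence so are the corresponding $c_l$. ∎

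## 4. Proof of Theorem 1.1 A: odd rational functions

Let $F$ be as in (2.3), with $\beta=p$. Assume that $j=\mu(F)<p$. We shall show that $j=\min\{\kappa_+,\kappa_-\}$.

The entries of $F+F^{T}$ and of $i(F-F^{T})$ are real rational functions. By Lüroth's theorem, the field they generate over $\mathbb R$ is $\mathbb R(f)$ for one real rational function $f$. We may take $f(\infty)=\infty$. Then
$$F=\Phi\circ f,\qquad F_K=\Phi_K\circ f,$$
where $\Phi$ is Hermitian rational, vanishes at infinity and has port rank $p$. Since $f$ is a rational function of the entries of $F$, the function $\Phi$ is generically one-to-one.

Choose a maximal gain $K$ for $F$ such that $F_K$ and $\Phi_K$ have simple poles and, if $p\ge2$, the conclusion of Lemma 3.3 holds for $\Phi_K$. A pole $\lambda$ of $F_K$ has the same direction as the pole $f(\lambda)$ of $\Phi_K$.

Let $\Omega=f(\Pi)$, an open subset of the Riemann sphere. It contains at most $j$ poles of $\Phi_K$. Let $Y$ be the span of their directions. Since $j<p$, Lemma 3.3 shows that $Y$ contains no direction of a pole outside $\Omega$. (For $p=1$ this is clear, since $Y=\{0\}$.) Choose $u\perp Y$ which is orthogonal to none of these remaining directions. Put
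$$\gamma=u^*\Phi_Ku,\qquad g=u^*F_Ku=\gamma\circ f.$$
Lemma 3.2 applies to $g$. Moreover, every real pole of $\Phi_K$ outside $\Omega$ is a pole of $\gamma$, with residue of the form $\pm|u^*c|^2\neq0$.

We claim that $\Omega$ does not meet $\mathbb R\cup\{\infty\}$. Suppose that it does. Then $g$ takes a real value in $\Pi$, so $\gamma$ is constant by Lemma 3.2. On the other hand, $\Omega$ then meets both open half-planes. Its boundary lies in $f(\mathbb R\cup\{\infty\})\subset\mathbb R\cup\{\infty\}$, so it contains both half-planes. Now $\Phi_K$ has at least $p>j$ poles. One of them lies outside $\Omega$, hence is real, and hence is a pole of $\gamma$. This is a contradiction.

Consequently $u$ is orthogonal to no direction of a real pole of $F_K$. Each such pole is therefore a pole of $g$, with a residue of the same sign. Just above it, $\operatorname{Im}g$ has the opposite sign. By Lemma 3.2, all real poles of $F_K$ have the same sign. Thus $r_+=0$ or $r_-=0$, and (2.5) gives $j=\min\{\kappa_+,\kappa_-\}$. ∎

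## 5. Proof of Theorem 1.1 A and B: arbitrary $\mathcal{GP}$ functions

We first show that a closed loop pole which slides along the real line forces $F$ to continue across it.

**Lemma 5.1.** *Let $F$ be meromorphic in $\Pi$ with finitely many poles. Let $\lambda(K)$ be analytic near a Hermitian $K_0$ and real for Hermitian $K$, with $\lambda'(K_0)\neq0$. Assume that every neighborhood of $K_0$ contains a nonempty open set on which $\lambda(K)\in\Pi$ and $d(\lambda(K),K)=0$.*

*Then $F$ continues meromorphically to a disc $\Delta$ centered at $\lambda(K_0)$ and is Hermitian on $\Delta\cap\mathbb R$. Moreover, $\det\big(I-KF(\lambda(K))\big)\equiv0$ near $K_0$.*

**Proof.** Choose analytic coordinates $K=K(z,a)$ near $K_0$, with $(z,a)$ in a polydisc $\Delta\times\Delta'$ with real center, such that $\lambda(K(z,a))=z$ and real coordinates give Hermitian matrices. By the identity theorem,
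$$\det\big(I-K(z,a)F(z)\big)=0\qquad(a\in\Delta')\tag{5.1}$$
at all points $z\in\Delta\cap\Pi$ where $F$ is analytic.

For a constant matrix $M$, expand
$$Q_M(K):=\det(I-KM)=1+\sum_\alpha m_\alpha(K)\,x_\alpha(M).$$
Here the $m_\alpha$ are the minors of positive size, which are linearly independent polynomials. The $x_\alpha(M)$ are signed minors of $M$, and they include the entries of $-M$. For fixed $z\in\Delta$, consider the linear system
$$1+\sum_\alpha m_\alpha(K(z,a))\,x_\alpha=0\qquad(a\in\Delta').\tag{5.2}$$

We claim that if $x(M)$ solves (5.2), then there is no other solution. Indeed, $M\ne0$. After an affine change of variables $Q_M$ is the determinant of a matrix of independent indeterminates, so it is irreducible. Any solution $x$ gives a polynomial $Q=1+\sum m_\alpha x_\alpha$ which vanishes on a full-dimensional piece of the hypersurface $Q_M=0$. Hence $Q=hQ_M$ for a polynomial $h$. On a line whose direction is a matrix of rank one, $Q$ has degree at most one, and on a generic such line $Q_M$ has degree exactly one. So $h$ is constant along all these lines. Therefore $h\equiv h(0)=1$, which proves the claim.

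It follows that some finite square subsystem of (5.2) is nonsingular at a point of $\Delta\cap\Pi$. Its coefficients are analytic in $\Delta$, so Cramer's rule continues $F$ meromorphically to $\Delta$. The identity (5.1) persists there.

Let $z\in\Delta$ be real and not a pole. Conjugating (5.1) shows that $x(F(z)^*)$ solves (5.2) for real $a$, and hence for all $a$. By uniqueness, $F(z)^*=F(z)$. ∎

**Proof of Theorem 1.1 B.** Let $j=\mu(F)$ and $m=\kappa_--j\ge1$, and let $K_0$ be a maximal gain. Choose a disc $\mathcal D$, with closure in $\Pi$, which contains $i$ and the $j$ zeros of $d(\cdot,K_0)$. For $K$ in a small ball $\mathcal B$ about $K_0$, the function $d(\cdot,K)$ has exactly $j$ zeros in $\mathcal D$ and none on $\partial\mathcal D$. If $K\in\mathcal B$ is Hermitian, it has no other zero in $\Pi$, by the definition of $\mu$.

For $K$ in the convex set $\mathcal B^-=\{K\in\mathcal B:\operatorname{Im}K<0\}$, Theorem 2.1 gives exactly $m$ further zeros $w_1,\dots,w_m$. Put $\zeta_l=(w_l-i)/(w_l+i)$, so that $0<|\zeta_l|<1$. By Hurwitz's theorem, all $|\zeta_l|$ tend to $1$ as $K$ tends to a Hermitian point of $\mathcal B$.

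The elementary symmetric functions $e_0,\dots,e_m$ of the $\zeta_l$ are analytic and bounded on $\mathcal B^-$. Fix a branch $\ell=\log e_m$ and put $b_k=e_k\exp(-\ell/2)$. At Hermitian points of $\mathcal B$,
$$\operatorname{Re}\ell\to0,\qquad b_k-\overline{b_{m-k}}\to0 .$$
Theorem 2.3 applies to $i\ell$, to $b_k+b_{m-k}$ and to $i(b_k-b_{m-k})$. Thus the coefficients of $\prod_l(\zeta-\zeta_l)$ continue analytically to a neighborhood of $K_0$. For Hermitian $K$ the roots of this polynomial are unimodular.

Near a generic Hermitian point the roots are analytic functions of $K$. Pick one of them, $\zeta(K)$. It is not constant, since $|\zeta|<1$ on $\mathcal B^-$. So there is a nearby Hermitian $K_1$ with $\zeta(K_1)\ne1$ and $\zeta'(K_1)\ne0$. The function
$$\lambda_0(K)=i\,\frac{1+\zeta(K)}{1-\zeta(K)}$$
satisfies the hypotheses of Lemma 5.1 at $K_1$, and the assertion follows. ∎

**Proof of Theorem 1.1 A.** Assume that $\beta=p$ and $j=\mu(F)<\min\{p,\kappa_-\}$. We show that $F$ is then a Hermitian rational function, so that Section 4 applies.

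Keep the notation of the preceding proof. Move $K_1$ slightly, so that $F$ is analytic at $\lambda_0(K_1)$. Apply Lemma 3.1 in $\mathcal D$ and in a small disc about $\lambda_0(K_1)$. After another small move we obtain a ball $\mathcal B_1\subset\mathcal B$ with Hermitian center, on which:

- $F_K$ has simple poles $\lambda_0(K)\in\Delta$ and $\lambda_1(K),\dots,\lambda_j(K)\in\mathcal D$;
- their directions $c_0,\dots,c_j$ are analytic in $K$, and every subfamily of them has constant rank.

Let $K\in\mathcal B_1$ be Hermitian. It is maximal. The residue of $F_K$ at $\lambda_0$ is Hermitian of rank one. It is negative semidefinite, by (3.1), because $\lambda_0(K-i\tau I)\in\Pi$ for small $\tau>0$. Put $Y=\operatorname{span}\{c_1,\dots,c_j\}\ne\mathbb C^p$.

*Step 1. There is $u\ne0$ such that $g=u^*F_Ku$ is analytic in $\Pi$ and $\operatorname{Im}g\ge0$ there.*

If $c_0\notin Y$, choose $u\perp Y$ with $u^*c_0\ne0$. Then $\operatorname{Im}g>0$ just above $\lambda_0$, and by Lemma 3.2 throughout $\Pi$.

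If $c_0\in Y$, take any nonzero $u\perp Y$. Let $\{c_l:l\in\Gamma\}$ be a minimal dependent subfamily with $0\in\Gamma$. For $w\in\mathbb C^p$ put $K_t=K+t\,uw^*$. By (2.1),
$$u^*F_{K_t}=u^*F_K+t\,g\,w^*F_{K_t}.$$
Both $u^*F_K$ and $g$ are analytic near $\lambda_0,\dots,\lambda_j$. Taking residues gives
$$u^*c_l(K_t)=t\,g(\lambda_l(K_t))\,w^*c_l(K_t).$$
Since the ranks are constant, there is a relation $\sum_{l\in\Gamma}a_l(t)c_l(K_t)=0$ with continuous coefficients and all $a_l(0)\ne0$. Multiply it by $u^*$, divide by $t$, and let $t\to0$. As $w$ is arbitrary, we get
$$\sum_{l\in\Gamma}a_l(0)\,g(\lambda_l)\,c_l=0 .$$
A minimal dependent family has only one relation, up to a factor. So $g(\lambda_l)=g(\lambda_0)\in\mathbb R$ for all $l\in\Gamma$. Since $c_0\ne0$, some $l\in\Gamma$ has $\lambda_l\in\Pi$. By Lemma 3.2, $g$ is a real constant.

*Step 2. The function $h=F_Ku$ is rational and not constant.*

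The span of all the functions $\mathsf P_{F_K}(z,\cdot)v$ carries the nondegenerate Hermitian form
$$[\mathsf P_{F_K}(z,\cdot)v,\ \mathsf P_{F_K}(w,\cdot)v']=v'^*\mathsf P_{F_K}(z,w)v .$$
This form has $\kappa_-$ negative squares, so a nonpositive subspace has dimension at most $\kappa_-$. By Step 1 and Pick's theorem, the functions $\mathsf P_{F_K}(z,\cdot)u$ span a nonpositive subspace. Hence there is a nontrivial relation $\sum_ka_k\mathsf P_{F_K}(z_k,w)u\equiv0$ with distinct $z_k$.

In $\Delta$ we have $F_K(w)^*=F_K(\bar w)$. With $\xi=\bar w$ the relation reads
$$h(\xi)\sum_k\frac{a_k}{z_k-\xi}=\sum_k\frac{a_kh(z_k)}{z_k-\xi}.$$
So $h$ is rational. If $h$ were constant, then $\mathsf P_{F_K}u\equiv0$, contrary to Observation 2.4.

*Step 3. The function $F$ is rational.*

Choose a point of $\Delta\cap\mathbb R$ at which $F$ is analytic and, after shrinking $\mathcal B_1$, the matrix $I-KF$ is invertible for all $K\in\mathcal B_1$. Send this point to infinity by an automorphism of $\Pi$. Then $F$ and all these $F_K$ are analytic at infinity.

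The pairs $(x,y)$ of polynomial vectors with $y=Fx$ form a free $\mathbb C[z]$-module of some rank $\rho\le p$. Let the columns of $\binom UV$ be a basis. If $\rho=p$, then $F=VU^{-1}$ is rational. Suppose that $\rho<p$.

For Hermitian $K\in\mathcal B_1$, write the function of Step 2 in lowest terms as $h=y/r$, with $r$ a scalar polynomial. Since $h$ is not constant and is analytic at infinity, $r$ has a root $\xi$, and $y(\xi)\ne0$. The pair $(ru+Ky,\,y)$ belongs to the module. Evaluating it at $\xi$ gives a vector $a\in\mathbb C^\rho$ with
$$KV(\xi)a=U(\xi)a,\qquad V(\xi)a\ne0.$$
The pairs $(\xi,[a])$ depend on $\rho$ parameters, and each pair imposes $p$ independent affine conditions on $K$. So all Hermitian $K\in\mathcal B_1$ lie in one algebraic set of dimension at most $p^2-p+\rho<p^2$. This is impossible.

Thus $F$ is rational. It is Hermitian on an interval, and hence on $\mathbb R$. Section 4, applied to $F-F(\infty)$, gives $\mu(F)=\min\{\kappa_+,\kappa_-\}$. The lower bound therefore holds in all cases. ∎

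## 6. Sharpness and dynamic feedback

The obstruction behind sharpness is simple.

**Observation 6.1.** *If in (2.3) the form $G$ is positive definite on $\ker C$, then $\mu(F)\le\beta$.*

**Proof.** Put $G_K=G+C^*KC$ with $K$ Hermitian. The spectral subspace of $H^{-1}G_K$ corresponding to $\Pi$ is invariant and $H$-neutral. Hence it is $G_K$-neutral. As $G_K$ is positive definite on $\ker C$, the two subspaces intersect trivially. ∎

**Proof of Theorem 1.1 C.** Let $H$ be diagonal, with $\kappa_+$ entries $1$ and $\kappa_-$ entries $-1$. It acts on $\ell^2$ if $\kappa_+=\infty$. Put
$$C=(I_\beta\ \ 0),\qquad G=\begin{pmatrix}0&E\\E^*&\operatorname{diag}(\tau_l)\end{pmatrix},$$
where the $\tau_l\in[1,2]$ are distinct and $E$ is bounded with no zero column. Define $F$ by (2.3).

A closed $H^{-1}G$-invariant subspace of $\ker C$ is annihilated by $E$. It is also invariant under a selfadjoint diagonal operator with distinct entries, so it is spanned by coordinate vectors. Hence it is zero, and the realization is minimal. By (2.4), $F$ has the prescribed invariants.

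Observation 6.1 gives $\mu(F)\le\beta$. Its proof also applies on $\ell^2$, because the spectral subspace for $\Pi$ of a bounded selfadjoint operator in a Pontryagin space is finite-dimensional and neutral. Together with part **A**, this yields $\mu(F)=\min\{\beta,\kappa_+,\kappa_-\}$. ∎

**Proof of Theorem 1.2.** **A.** A maximal gain leaves
$$n-2\mu(F)\le n-2\min\{\beta,\kappa_+,\kappa_-\}=q$$
real poles.

**B.** By (2.3), a proper Hermitian rational compensator of degree $k$ has the form
$$K_{11}+K_{12}(zH_c-K_{22})^{-1}K_{12}^*,$$
where $K_{11},K_{22},H_c$ are Hermitian and $H_c$ is nonsingular of size $k$. Connecting it to $F$ gives the same state matrix as applying the static gain $\left(\begin{smallmatrix}K_{11}&K_{12}\\K_{12}^*&K_{22}\end{smallmatrix}\right)$ to
$$\tilde F(z)=F(z)\oplus(zH_c)^{-1}.$$
This function has degree $n+k$, port rank $\beta+k$ and signature $\sigma+\operatorname{sig}H_c$.

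Take $k=q$. Since $q\ge|\sigma|$ and $q\equiv\sigma\pmod 2$, we may choose $H_c$ of signature $-\sigma$. Also $n+q\le2(\beta+q)$. By part **A**, some gain leaves $\tilde F$ with no real pole. If the resulting realization of the compensator is not minimal, reducing it only deletes closed loop eigenvalues.

**C.** Consider the minimal triples $(H,G,C)$ in which $H$ has the given inertia, $C$ is $\beta\times n$ of full rank, and $G$ is positive definite on $\ker C$. They form an open set, which is nonempty by the preceding proof. For each of them, every static gain leaves at least $q$ real poles.

The hypothesis of Observation 6.1 passes from $F$ to $\tilde F$. If a compensator of degree $k$ removes all real eigenvalues, then $\tilde F$ has signature zero and $(n+k)/2\le\beta+k$. The first condition gives $k\ge|\sigma|$, and the second gives $k\ge n-2\beta$. ∎

**Example 6.2.** The function
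$$F(z)=\frac1{z+2}+\frac1{z+1}-\frac1{z-1}-\frac1{z-2}$$
has $n=4$, $\sigma=0$ and $\beta=1$, so $q=2$. A real gain $k$ gives the closed loop polynomial
$$(z^2-1)(z^2-4)+6k(z^2-2).$$
Its value at $z=\sqrt2$ is $-2$, so two real poles always remain. For $k=1$ exactly two remain. For small $|k|$ all four poles stay real. Thus the gain in Theorem 1.2 **A** cannot in general be taken small, unlike the gain in [4, Proposition 1.2].

## 7. Removing all imaginary poles

**Proof of Proposition 1.3 A.** The Hermitian gains for which $F_K$ has a real pole form a closed set. Suppose that it has an interior point. By Lemma 3.1, on some open subset the poles are simple and analytic in $K$. There are finitely many of them, so one is real on a smaller open set of Hermitian gains. By (3.1) it satisfies the hypotheses of Lemma 5.1. Hence $F$ is Hermitian on $\mathbb R$, that is, $\Psi$ is odd. ∎

For part **B** we place simple subsystems at widely separated frequencies. Frequency-shifted blocks are also used in [13].

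**Proof of Proposition 1.3 B.** We reduce from the NP-complete problem PARTITION [14]: given positive integers $a_1,\dots,a_N$, decide whether $\sum a_lx_l=0$ for some $x\in\{\pm1\}^N$.

*The construction.* Let $p=N+1$, let $e_0,\dots,e_N$ be the standard basis of $\mathbb C^p$, and put
$$a=1+\sum a_l,\qquad\varepsilon=\frac1{10a^2},\qquad\theta=1-\varepsilon,\qquad\varphi(z)=\frac{2z}{z^2+1}.$$
Let $F_0,\dots,F_M$ be the following functions, where $1\le k,l\le N$.

- (a) $F_0=\varphi I_p/p$.
- (b) The functions $\varphi\,cc^*/\eta$. Here $\eta=\varepsilon$ for $c=e_0$, $e_l$, $e_k+e_l$ $(k<l)$, $e_0+ie_l$ and $e_0+\sum a_le_l$, while $\eta=2+\varepsilon$ for $c=e_0+e_l$.
- (c) The functions $e_0e_0^*/(z-\theta)-e_le_l^*/(z+\theta)$.

Each has signature zero and a minimal realization (2.3) over $\mathbb Q(i)$ of polynomial size. For a large integer $L$ put
$$F(z)=\sum_{m=0}^MF_m(z-mL).$$
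The summands have disjoint poles, so the direct sum $(H,G,C)$ of their realizations is minimal. Its signature is zero.

Let $\delta_m(z,K)$ be the monic closed loop polynomial of $F_m$, divided by $(1+z^2)^{(\deg F_m)/2}$. For Hermitian $K=(K_{kl})$ it equals, in the three cases,
$$\det\Big(I-\frac{\varphi K}p\Big),\qquad1-\frac{\varphi\,c^*Kc}\eta,\qquad\frac{(z-\theta-K_{00})(z+\theta+K_{ll})+|K_{0l}|^2}{1+z^2}.$$
On $\mathbb R$, the monic closed loop polynomial of $F$ has the sign of
$$\delta(z,K)=\det\big(I-KF(z)\big)\prod_m\delta_m(z-mL,0).$$

Let $z$ be real, and let $mL$ be the nearest of the points $0,L,\dots,ML$. For $m'\ne m$ we have $F_{m'}(z-m'L)=O(1/L)$ and $\delta_{m'}(z-m'L,0)=1+O(1/L)$. Also, each minor of $F_m$, multiplied by $\delta_m(\cdot,0)$, is bounded on $\mathbb R$. Expanding the determinant in these minors gives, for $\|K\|\le2p$,
$$|\delta(z,K)-\delta_m(z-mL,K)|\le\Lambda/L.\tag{7.1}$$
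Here $\log\Lambda$ is bounded by a fixed polynomial in the input length, since the same holds for the logarithms of the number of terms and of the constants involved. Choose $L$ of polynomial length so that
$$\Lambda/L<2^{-p}\varepsilon,\qquad\pm F(\pm1)\ge I/(2p).$$

*A partition gives a gain.* For $x\in\{\pm1\}^N$ put $K_x=\sum x_l(e_0e_l^*+e_le_0^*)$. Its norm is $\sqrt N\le p/2$. If $\sum a_lx_l=0$, the formulas above show that $\delta_m(\cdot,K_x)\ge2^{-p}\varepsilon$ on $\mathbb R$ for all $m$. By (7.1), the gain $K_x$ leaves no real pole.

*A gain gives a partition.* Let $K$ be Hermitian and let $F_K$ have no real pole. We first bound $K$. The matrix $W_K(z)=zH-G-C^*KC$ is nonsingular on $\mathbb R$, so it has signature zero there. The matrices $W_0(\pm1)$ are also nonsingular of signature zero, block by block. The congruence class of
$$\begin{pmatrix}W_K&C^*\\C&0\end{pmatrix}$$
does not depend on $K$. By Schur complements, $F_K(\pm1)$ has the same inertia as $F(\pm1)$. Since $F_K^{-1}=F^{-1}-K$, we get $F(-1)^{-1}<K<F(1)^{-1}$, and so $\|K\|\le2p$.

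Now $\delta(\cdot,K)>0$ on $\mathbb R$, and (7.1) gives $\delta_m(z,K)>-\varepsilon$ for $z=0,\pm1$. For the functions in (b) this says that $|c^*Kc|<(1+\varepsilon)\eta$. Hence all diagonal entries of $K$ have modulus at most $2\varepsilon$, and for distinct $k,l\ge1$,
$$|\operatorname{Re}K_{kl}|\le3\varepsilon,\qquad|\operatorname{Im}K_{0l}|\le3\varepsilon,\qquad|\operatorname{Re}K_{0l}|\le1+4\varepsilon.$$
The functions in (c), at $z=0$, give $|K_{0l}|^2\ge(1-3\varepsilon)^2-\varepsilon$. Therefore $|\operatorname{Re}K_{0l}|\ge1-7\varepsilon$.

Let $x_l$ be the sign of $\operatorname{Re}K_{0l}$. The real parts of all entries of $K-K_x$ have modulus at most $7\varepsilon$. With $c=e_0+\sum a_le_l$ we obtain
$$2\Big|\sum a_lx_l\Big|=|c^*K_xc|\le2\varepsilon+7\varepsilon a^2<1 .$$
Hence $\sum a_lx_l=0$. ∎
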